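# A SHORT PROOF THAT THE VARIATION SPHERE ADMITS FAST PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *D'Alessandro and Dalla Mora showed that each face of the unit sphere of the norm $|f_1|+\sum_{i=2}^n|f_i-f_{i-1}|$ on $R^n$ has a nonzero normal in the cone generated by its vertices. Their fast method of smoothing rests on this fact. In this paper it is proved by one sign check on the maximal faces. The normal to any other face is found on the segment joining the normals to two larger faces.*

**Keywords:** Convex analysis; polytopes; projection; total variation.

**Résumé.** — *D'Alessandro et Dalla Mora ont montré que toute face de la boule unité de la norme $|f_1|+\sum_{i=2}^n|f_i-f_{i-1}|$ sur $R^n$ possède une normale non nulle dans le cône engendré par ses sommets. On le démontre ici par une seule vérification de signe sur les faces maximales. La normale à toute autre face se trouve sur le segment qui joint les normales à deux faces plus grandes.*

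**Mots clés :** Analyse convexe; polytopes; projection; variation totale.

## 1. INTRODUCTION

The point of a polytope nearest to a given point can be found by general algorithms such as that of Wolfe [2]. In [1] a class $\mathcal P$ of polytopes of $R^n$ is singled out for which $n$ steps along normals suffice. The main theorem of that paper (Theorem 7) places in $\mathcal P$ the unit sphere of a norm $w_1$ that measures the variation of a signal. Its proof is a MODULA-2 program, accompanied by an outline of why the program works.

Here the theorem is obtained from a remark on segments (Theorem 1) and a one-line inequality (Theorem 4). No linear system or minimization problem is solved, and nothing is computed on a face that is not maximal. Theorems 2, 3 and 5 are not needed for this proof. They characterize $\mathcal P$ and recover the algorithmic content of [1].

Closely related facts are known from the study of the lasso ([3]–[6]) and of total variation filters ([7]–[9]). The contribution claimed here is the proof by segments, which is compared with those approaches at the end of Section 4.

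## 2. FACES AND NORMALS

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the Euclidean inner product and norm of $R^n$. Let $T$ be an invertible $n\times n$ matrix with transpose $T^*$, and put

$$p(x)=\|Tx\|_1,\qquad P=\{x: p(x)\le 1\}.$$

As in [1], $P$ is called the unit sphere of $p$. It is the convex hull of $\pm b_1,\dots,\pm b_n$, where $b_i$ is the $i$th column of $T^{-1}$. These norms are the $M$-norms of [1], that is, the norms whose spheres have $2n$ extreme points: such points come in opposite pairs and span $R^n$, so they form a base together with its opposite.

A *face* of $P$ is the set where some nonzero linear functional attains its maximum over $P$. A vector $h$ is a *normal* to a face if $(h,\cdot)$ attains its maximum over $P$ at every point of that face. The sphere $P$ belongs to the *class $\mathcal P$* if every face has a nonzero normal in the convex cone generated by its vertices. (This is a non-strict form of the property called perfect centering in [11].)

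Call $s\in\{-1,0,1\}^n$ a *sign vector*, and define the two convex sets

$$K_s=\{x : (Tx)_i \text{ is a nonnegative multiple of } s_i \text{ for each } i\},$$

$$N_s=\{h : (h,x)\le p(x) \text{ for all } x, \text{ with equality for } x\in K_s\}.$$

The sum $(T^*s,x)=\sum_i s_i(Tx)_i$ is at most $p(x)$, with equality exactly on $K_s$. Hence

$$T^*s\in N_s. \tag{1}$$

A face is the convex hull of the points $\pm b_i$ that it contains. No two of these are opposite, because the maximum over $P$ of a nonzero functional is positive. Thus each face has the form

$$F_s=\operatorname{conv}\{s_ib_i: s_i\ne0\}=\{x\in K_s: p(x)=1\},\qquad s\neq 0.$$

Conversely, $F_s$ is the face defined by $T^*s$. The cone generated by its vertices is $K_s$. By homogeneity, $N_s$ consists of its nonzero normals, scaled so that their maximum over $P$ is 1. Therefore $P\in\mathcal P$ means that $N_s$ meets $K_s$ for every $s\ne0$.

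The maximal faces are those for which $s$ has no zero component. It is now shown that only these have to be examined.

**THEOREM 1:** *Suppose that $T^*s\in K_s$ for every $s\in\{-1,1\}^n$. Then $N_s$ meets $K_s$ for every sign vector $s$, and so $P\in\mathcal P$.*

*Proof:* Use induction on the number of zeros of $s$. If there are none, $T^*s$ is a common point by (1).

Otherwise let $s_j=0$, and let $s^+$ and $s^-$ be obtained by replacing this zero with $+1$ and $-1$. By induction there are $h^\pm\in N_{s^\pm}\cap K_{s^\pm}$. Since

$$(Th^-)_j\le 0\le (Th^+)_j,$$

the segment from $h^-$ to $h^+$ contains a point $h$ with $(Th)_j=0$. The conditions with $i\ne j$ that define $K_s$ hold at both ends of the segment, so $h\in K_s$. Both ends lie in $N_s$, because $K_s\subset K_{s^\pm}$, so $h\in N_s$. $\triangleleft$

A description of the whole class follows at once. The condition that appears in it is the diagonal dominance familiar from [5], [6] and [7].

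**THEOREM 2:** *Let $TT^*=(a_{ij})$. Then $P\in\mathcal P$ if and only if $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for each $i$.*

*Proof:* If $s$ has no zeros, $K_s$ spans $R^n$, so $T^*s$ is the only member of $N_s$. The hypothesis of Theorem 1 is therefore necessary as well as sufficient. It says that

$$s_i(TT^*s)_i=a_{ii}+\sum_{j\ne i}a_{ij}s_is_j\ge0$$

for all $i$ and all $s\in\{-1,1\}^n$. For fixed $i$, the least value of this expression is $a_{ii}-\sum_{j\ne i}|a_{ij}|$. $\triangleleft$

## 3. THE PROJECTION METHOD

The method of this section and the idea of its justification are those of [1, Section 3]. They are included to make the application self-contained.

Let $P\in\mathcal P$ and let $y$ be a point with $p(y)>1$. Let $s$ be the vector of the signs of the components of $Ty$, and choose $h\in N_s\cap K_s$. Since $(h,y)=p(y)>0$, the vector $h$ is nonzero, and $p(h)=(h,h)>0$. Hence the numbers

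$$\beta=\min\{(Ty)_i/(Th)_i : (Th)_i\ne0\},\qquad \delta=(p(y)-1)/p(h)$$

are well defined and positive. One *step* replaces $y$ with $y-\alpha h$, where $\alpha=\min\{\beta,\delta\}$. If $\alpha=\delta$ the method stops after this step. Otherwise another step is made.

**THEOREM 3:** *Let $P\in\mathcal P$, let $p(x)>1$, and let $k\le n$ be the number of nonzero components of $Tx$. Started at $x$, the method stops after at most $k$ steps at the Euclidean projection of $x$ onto $P$.*

*Proof:* Since $\alpha\le\beta$, the point $y-\alpha h$ stays in $K_s$. On this cone $p$ agrees with $(h,\cdot)$, so

$$p(y-\alpha h)=p(y)-\alpha p(h)\ge1,$$

with equality exactly when $\alpha=\delta$. A step that is not the last has $\alpha=\beta$ and annihilates a further component of $Ty$. As $Ty$ never becomes zero, the method stops within $k$ steps, at a point $z$ with $p(z)=1$.

The successive cones decrease, so $z$ belongs to all of them. Thus each normal $h$ that was used satisfies $(h,u)\le1=(h,z)$ for all $u\in P$. Because $x-z$ is a positive combination of these normals, $(x-z,u-z)\le0$. It follows that $\|x-u\|^2\ge\|x-z\|^2+\|u-z\|^2$ for all $u\in P$. $\triangleleft$

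## 4. APPLICATION TO SMOOTHING

The variation of a signal $f\in R^n$ is measured in [1] by

$$w_1(f)=|f_1|+\sum_{i=2}^{n}|f_i-f_{i-1}|.$$

For $f\ne0$ and $0<c<1$, the optimal smoothing of $f$ is its projection onto $\{g: w_1(g)\le c\,w_1(f)\}$. After scaling, this is a projection onto the unit sphere of $w_1$.

The norm $w_1$ is the norm $p$ of Section 2 for the invertible matrix $T$ given by

$$(Tf)_i=f_i-f_{i-1},\qquad (T^*s)_i=s_i-s_{i+1},$$

with the conventions $f_0=0$ and $s_{n+1}=0$. The main theorem can now be proved.

**THEOREM 4** ([1, Theorem 7])**:** *For every $n\geq 1$, the unit sphere of $w_1$ belongs to $\mathcal P$.*

*Proof:* Let $s\in\{-1,1\}^n$ and $h=T^*s$. For each $i$,

$$s_i(Th)_i=(1-s_is_{i+1})+(1-s_is_{i-1})\ge0, \tag{2}$$

the second bracket being absent when $i=1$. Hence $h\in K_s$, and Theorem 1 applies. $\triangleleft$

The proof in [1] is constructive, and this feature is not lost. Once the normal is known to exist, it can be read off with no further inequality to check.

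**THEOREM 5:** *For the norm $w_1$, let $s\ne0$ be a sign vector with nonzero components at $i_1<\dots<i_k$. Put $i_{k+1}=n+1$ and $s_{n+1}=0$. Then $N_s\cap K_s$ consists of the single vector $h$ given by $h_i=0$ for $i<i_1$ and*

$$h_i=\frac{s_{i_r}-s_{i_{r+1}}}{i_{r+1}-i_r}\qquad\text{for } i_r\le i<i_{r+1},\quad r=1,\dots,k. \tag{3}$$

*Consequently an optimal smoothing can be computed in $O(n^2)$ arithmetic operations and comparisons.*

*Proof:* By Theorem 4 there is some $h\in N_s\cap K_s$. Being in $K_s$, it vanishes before $i_1$ and is constant on each block $i_r\le i<i_{r+1}$. Being in $N_s$, it satisfies

$$\sum_{i\ge i_r}h_i=(h,b_{i_r})=s_{i_r},\qquad r=1,\dots,k.$$

Its sum over the $r$th block is therefore $s_{i_r}-s_{i_{r+1}}$, which gives (3). With this formula each of the at most $n$ steps of Theorem 3 costs $O(n)$ operations. $\triangleleft$

### Remarks on the proof

The mechanism is already visible for $n=2$. The vertex $(1,1)$ has sign vector $(1,0)$. It lies on the edges with sign vectors $(1,1)$ and $(1,-1)$, whose normals are $h^+=(0,1)$ and $h^-=(2,-1)$. These are on opposite sides of the line through the origin and the vertex. The segment between them crosses that line at $\frac34h^++\frac14h^-=(\frac12,\frac12)$, which is the required normal.

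In general a proof of Theorem 4 must provide, for each face, a nonzero vector $h$ with three properties:

(a) $(h,\cdot)$ is constant on the face.

(b) $(h,\cdot)$ does not exceed that constant at the other vertices of the sphere.

(c) $h$ lies in the cone of the face.

The program in [1] arranges (a) and (c) by a backward recursion, and the accompanying outline does not discuss (b). In the present proof (a) and (b) are automatic on the maximal faces, (c) is the inequality (2), and all three pass to smaller faces by convexity.

The later literature, although concerned with differently stated questions, offers three other routes.

The first solves the linear system (a) on each face. Property (c) is then a non-strict form of the positive cone condition of Efron, Hastie, Johnstone and Tibshirani [3]. For step functions this condition is checked in [4] by inverting Gram matrices. Duan, Soussen, Brie, Idier and Wang [5] prove that its strict form is equivalent to strict diagonal dominance, a result very close to Theorem 2. They also remove one index at a time, using block inversion and an estimate of the entries of a Schur complement. The segment in Theorem 1 replaces both the inversion and the estimate, and yields (b) as well.

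The second route is that of Burger, Gilboa, Moeller, Eckardt and Cremers [7], who study $\|Tx\|_1$ with $TT^*$ diagonally dominant through its subgradients of least norm. It requires the analysis of a constrained least squares problem on each face. The boundary lemma of Tibshirani and Taylor [6] likewise concerns the solutions of least squares problems over a box.

The third and most elementary route starts from (3). Apart from the boundary conditions and the sign, this is the known velocity of the constant pieces of a signal under total variation filtering ([8], [9]). It can be verified directly, by noting that its tail sums interpolate the prescribed signs linearly (for interpolating vectors see [10]). One must then have the formula beforehand, and check (a), (b) and (c) for an arbitrary partition into blocks, including the two end pieces. Of that calculation the present proof retains only (c), and only for blocks of length one.

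Finally, the term $|f_1|$ is included in [1] only to obtain a norm of class $\mathcal P$, and it can be dropped. For an arbitrary $m\times n$ matrix $T$, define $p$, $P$, $K_s$ and $N_s$ by the same formulas, with sign vectors of length $m$. Neither (1) nor the proofs of Theorems 1 and 3 use invertibility. So whenever $T^*s\in K_s$ for all $s\in\{-1,1\}^m$, every $N_s$ meets $K_s$, and the method projects onto $P$ in at most $m$ steps. For the pure variation $\sum_{i=2}^n|f_i-f_{i-1}|$, this hypothesis is again (2), taken for $2\le i\le n$ with $s_1=s_{n+1}=0$.

## REFERENCES

1. P. D'ALESSANDRO and M. DALLA MORA, *Fast Projection Method for a Special Class of Polytopes with Applications*, RAIRO Recherche opérationnelle, Vol. 22, No. 4, 1988, pp. 347-361.
2. P. WOLFE, *Finding the Nearest Point in a Polytope*, Mathematical Programming, Vol. 11, 1976, pp. 128-149.
3. B. EFRON, T. HASTIE, I. JOHNSTONE and R. TIBSHIRANI, *Least Angle Regression*, Annals of Statistics, Vol. 32, 2004, pp. 407-499.
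4. T. HASTIE, J. TAYLOR, R. TIBSHIRANI and G. WALTHER, *Forward Stagewise Regression and the Monotone Lasso*, Electronic Journal of Statistics, Vol. 1, 2007, pp. 1-29.
5. J. DUAN, C. SOUSSEN, D. BRIE, J. IDIER and Y.-P. WANG, *A Sufficient Condition on Monotonic Increase of the Number of Nonzero Entry in the Optimizer of L1 Norm Penalized Least-Square Problem*, arXiv:1104.3792, 2011.
6. R. J. TIBSHIRANI and J. TAYLOR, *The Solution Path of the Generalized Lasso*, Annals of Statistics, Vol. 39, 2011, pp. 1335-1371.
7. M. BURGER, G. GILBOA, M. MOELLER, L. ECKARDT and D. CREMERS, *Spectral Decompositions using One-Homogeneous Functionals*, arXiv:1601.02912, 2016.
8. T. BROX, M. WELK, G. STEIDL and J. WEICKERT, *Equivalence Results for TV Diffusion and TV Regularisation*, Scale-Space 2003, Lecture Notes in Computer Science, Vol. 2695, Springer Verlag, 2003, pp. 86-100.
9. H. HOEFLING, *A Path Algorithm for the Fused Lasso Signal Approximator*, arXiv:0910.0526, 2009.
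10. F. ORTELLI and S. VAN DE GEER, *Prediction Bounds for Higher Order Total Variation Regularized Least Squares*, arXiv:1904.10871, 2019.
11. K. FUKUDA and C. WEIBEL, *On f-Vectors of Minkowski Additions of Convex Polytopes*, arXiv:math/0510470, 2005.
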